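# Asymptotic Efficiency of Interference Pricing in Large Rayleigh MIMO Cognitive Radio Networks: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a Cognitive Radio (CR) system, primary users (PUs) can enforce robust global interference constraints by charging selfish secondary users (SUs) for the interference they cause. Such prices ignore the interference among the SUs, and the resulting loss is hard to assess because the social optimum solves an NP-hard problem. We determine this loss as the number $I$ of SUs grows, for independent Rayleigh channels, fixed numbers of antennas, fixed uncertainty radii, and interference treated as noise. The optimal sum-rate divided by $\log I$ converges to a constant, for which we give a variational formula. Now suppose that direct links are on average at least as strong as cross links, and that beamforming can exhaust the total power that the PUs allow. (The latter holds for single-antenna transmitters, and one extra price always enforces it.) Then all Nash equilibria attain the same limiting fraction of the optimum. This fraction is at least $4/5$. It equals one if and only if the ratio of mean direct gain to mean cross gain reaches an explicit threshold, which is always below 3 dB. Both features of the constraints matter: the sum-rate stays bounded if the interference budget is split equally, and so does the equilibrium sum-rate of a single-antenna network with one PU whose Rayleigh channels are known exactly.**

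***Index Terms*—Cognitive Radio, Game Theory, MIMO Interference Channel, Multiuser Diversity, Price of Anarchy, Worst-Case Robust Design.**

## I. Introduction

Underlay Cognitive Radio (CR) lets secondary users (SUs) reuse a licensed band as long as the interference at the primary users (PUs) stays below a prescribed level. The limit may be divided among the SUs in advance (*local* constraints) or imposed on their aggregate (*global* constraints) [2]. Since the SU-to-PU channels are poorly known, it should hold for every channel in an uncertainty region [3].

Yang, Scutari, Song, and Palomar [1] gave two designs for MIMO networks under constraints that are both robust and global. The first is a game in which each PU sets one price. The second is a cooperative sum-rate maximization, which needs more signaling and is solved only to stationarity. They asked how much is lost at a Nash Equilibrium (NE) of the game, and observed at most 10% in simulations.

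There are two difficulties in turning this observation into a theorem. The proper benchmark is the global optimum, which is NP-hard to compute [4]. Moreover, in a dense network the weak-coupling condition that ensures a unique NE in [1] is not available, so all equilibria must be controlled at once.

This paper answers the question for large networks with independent Rayleigh channels. Let $a$ and $b$ be the mean direct and cross gains, and let $X$ be the largest total beamforming power that the robust constraints can allow. Set

$$s\triangleq\frac{aX}{1+bX},\qquad t\triangleq\frac{bX}{1+bX}.\tag{1}$$

Our results, for $I\to\infty$ with all other parameters fixed, are the following.

**Game-Theoretical Formulation.** Suppose that $a\ge b$ and that the constraints are *regular*, meaning that multi-stream transmission cannot radiate more total power than $X$. Then every NE has sum-rate $(s+o(1))\log I$.

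**Social-oriented Design.** For all $a,b$ and all antenna numbers, the optimum over all transmit covariance matrices is $(\Gamma+o(1))\log I$. The constant $\Gamma$ is the value of a deterministic variational problem that depends only on $a$, $b$, and $X$.

**Comparison.** We prove that $\Gamma=s$ if and only if $a/b\ge 2t$, and that $\Gamma\le 5s/4$ whenever $a\ge b$. Thus, under regular constraints, a 3 dB advantage of the direct links makes selfish behavior asymptotically optimal, although the SUs never pay for the interference they cause each other. Channel uncertainty is essential here. In a single-antenna network with Rayleigh PU channels, the equilibrium sum-rate is bounded when the uncertainty radius is zero, and grows like $\log I$ for every fixed positive radius.

The main tool is a weighted large-deviation inequality that holds simultaneously for all choices of users, powers, and beamformers. A symmetrization then removes the powers from it. The results are first-order limits. They do not certify the gap in small networks, and we make no claim on the convergence of best-response iterations.

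*Notations:* Logarithms are natural and $L\triangleq\log I$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $x\wedge y$ for $\min\{x,y\}$, and $\mathbf e$ for the first coordinate vector. "Whp" means with probability tending to one as $I\to\infty$. Constants in $O(\cdot)$ do not depend on $I$.

Section II describes the model. Sections III and IV evaluate the equilibria and the social optimum, Section V compares them, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System model

There are $P$ PUs and $I$ SUs. Each SU has $n_T$ transmit and $n_R$ receive antennas, and $n\triangleq n_T\wedge n_R$. The channel from transmitter $j$ to receiver $i$ is

$$\mathbf H_{ii}=\sqrt a\,\mathbf G_{ii},\qquad \mathbf H_{ij}=\sqrt b\,\mathbf G_{ij}\quad(j\ne i),$$

where $a,b>0$ and all entries of all $\mathbf G_{ij}$ are independent $\mathcal{CN}(0,1)$. A union bound gives, whp,

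$$\max\nolimits_{i,j}\|\mathbf G_{ij}\|^2\le 3L.\tag{2}$$

For transmit covariance matrices $\mathbf Q=(\mathbf Q_i)_{i=1}^I$, the rate of SU $i$ is

$$r_i(\mathbf Q)=\log\det\big(\mathbf I+\mathbf R_i^{-1}\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H\big),\qquad \mathbf R_i=\mathbf I+\sum\nolimits_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H .$$

*Interference constraints.* SU $i$ holds estimates $\widehat{\mathbf B}_i=(\widehat{\mathbf B}_{pi})_{p=1}^P$ of its channels to the PUs. The $\widehat{\mathbf B}_i$ are i.i.d. and independent of the $\mathbf G_{ij}$. Their law is arbitrary, with support $\mathcal B$. The worst-case interference at PU $p$ is

$$\phi_p(\mathbf Q_i;\widehat{\mathbf B}_i)=\max_{\|\boldsymbol\Delta\|\le\varepsilon_p}\operatorname{tr}\big((\widehat{\mathbf B}_{pi}+\boldsymbol\Delta)\mathbf Q_i(\widehat{\mathbf B}_{pi}+\boldsymbol\Delta)^H\big).$$

This function is convex, positively homogeneous, and monotone in $\mathbf Q_i$. Except in Theorem 11(b), at least one radius $\varepsilon_p$ is positive. Given positive limits $P^{\rm tot}$ and $\mathbf I^{\max}=(I_p^{\max})_p$, the feasible set is

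$$\mathcal Q=\Big\{\mathbf Q:\ \mathbf Q_i\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q_i\le P^{\rm tot}\ \forall i,\quad \sum\nolimits_i\phi_p(\mathbf Q_i;\widehat{\mathbf B}_i)\le I_p^{\max}\ \forall p\Big\}.$$

The PUs enter our results only through two numbers.

**Definition 1 (Power budgets).** Let $\mathcal C$ be the convex hull of the vectors $(\phi_p(\mathbf v\mathbf v^H;\widehat{\mathbf B}))_{p=1}^P$ with $\|\mathbf v\|=1$ and $\widehat{\mathbf B}\in\mathcal B$. Set

$$X\triangleq\sup\{x:\ x\,\mathbf c\le\mathbf I^{\max}\text{ for some }\mathbf c\in\mathcal C\}.$$

Define $\bar X$ in the same way, with $\mathbf v\mathbf v^H$ replaced by any positive semidefinite matrix of unit trace. The constraints are *regular* if $\bar X=X$.

Since $\phi_p(\mathbf v\mathbf v^H;\widehat{\mathbf B})=(\|\widehat{\mathbf B}_p\mathbf v\|+\varepsilon_p)^2$, we have $0<X<\infty$. For Rayleigh estimates, $X=\min_p I_p^{\max}/\varepsilon_p^2$. Monotonicity and homogeneity give $X\le\bar X\le n_TX$ and

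$$\sum\nolimits_i\lambda_{\max}(\mathbf Q_i)\le X,\qquad \sum\nolimits_i\operatorname{tr}\mathbf Q_i\le\bar X,\qquad\forall\,\mathbf Q\in\mathcal Q.\tag{3}$$

**Remark 2 (On regularity).** The constraints are regular in each of the following cases.

i) The transmitters have one antenna.

ii) There is one PU, and every estimate in $\mathcal B$ satisfies $\sigma_2\ge\sigma_*+\varepsilon_1$. Here $\sigma_1^2\le\sigma_2^2$ are the two smallest eigenvalues of $\widehat{\mathbf B}^H\widehat{\mathbf B}$, and $\sigma_*=\inf_{\mathcal B}\sigma_1$. To see this, let $\mathbf v$ be a unit eigenvector for $\sigma_1^2$. Take $\boldsymbol\Delta=\varepsilon_1\widehat{\mathbf B}\mathbf v\mathbf v^H/\sigma_1$ if $\sigma_1>0$, and otherwise average over $\boldsymbol\Delta=\pm\varepsilon_1\mathbf e\mathbf v^H$. This gives $\phi_1(\mathbf Q_i;\widehat{\mathbf B})\ge(\sigma_*+\varepsilon_1)^2\operatorname{tr}\mathbf Q_i$, while $X=I_1^{\max}/(\sigma_*+\varepsilon_1)^2$.

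iii) The constraint $\sum_i\operatorname{tr}\mathbf Q_i\le X$ is added to an arbitrary system. It acts as one more PU, with identity channel and zero radius. It costs one more price and does not change $X$.

### B. Game-theoretical formulation

We study the game of [1]. A NE is a pair $(\mathbf Q,\boldsymbol\mu)$ such that each $\mathbf Q_i$ maximizes

$$r_i(\,\cdot\,,\mathbf Q_{-i})-\sum\nolimits_p\mu_p\phi_p(\,\cdot\,;\widehat{\mathbf B}_i)$$

under its own power constraint, and

$$0\le\mu_p\ \perp\ I_p^{\max}-\sum\nolimits_i\phi_p(\mathbf Q_i;\widehat{\mathbf B}_i)\ge0,\qquad\forall p.\tag{4}$$

A NE always exists [1, Prop. 4]. Adding the players' optimality inequalities and using (4) shows that $\mathbf Q$ maximizes $\sum_i r_i(\mathbf Q_i',\mathbf Q_{-i})$ over $\mathbf Q'\in\mathcal Q$. Hence it solves the variational inequality of [1, Prop. 3]:

$$\sum\nolimits_i\operatorname{tr}(\mathbf D_i\mathbf Q_i)\ge\sum\nolimits_i\operatorname{tr}(\mathbf D_i\mathbf Q_i'),\qquad\forall\,\mathbf Q'\in\mathcal Q,\tag{5}$$

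where $\mathbf D_i=\mathbf H_{ii}^H\mathbf C_i^{-1}\mathbf H_{ii}$ and $\mathbf C_i=\mathbf R_i+\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H$.

*Related Works.* References [1]–[3] concern existence, uniqueness, and computation of equilibria. Grokop and Tse [5] bound the price of anarchy in a different game, played between two random networks. Anandkumar *et al.* [6] showed that channel uncertainty can raise the equilibrium sum-rate in a two-user waterfilling game. Theorem 11 exhibits an unbounded effect of this kind.

### C. Social-oriented design

The benchmark is the global optimum

$$U^\star\triangleq\max_{\mathbf Q\in\mathcal Q}U(\mathbf Q),\qquad U(\mathbf Q)\triangleq\sum\nolimits_i r_i(\mathbf Q).\tag{6}$$

*Related Works.* The closest result is due to Ebrahimi, Maddah-Ali, and Khandani [7]. They consider single-antenna Rayleigh networks with $a=b$ and no PUs, in which every link is either silent or at full power. They show that the best sum-rate is asymptotic to $\log I$, and attain it by activating links whose direct gain exceeds a threshold. We use that activation rule as a test point in Section III. Random graph methods for link selection appear in [8], and multiuser diversity in a cognitive uplink is studied in [9]. These results do not cover continuous power control among interfering links, which turns out to change the leading constant (Remark 9).

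## III. Game-Theoretical Design

### A. A family of feasible allocations

The next lemma reduces our lower bounds to a scalar network with a total power limit.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\kappa>0$, an integer $M$, and unit vectors $\mathbf v^1,\dots,\mathbf v^M$ with the following property. Whp there are $M$ disjoint classes of at least $\kappa I$ SUs each, determined by the estimates alone, such that an allocation belongs to $\mathcal Q$ whenever:*

- *only SUs in the classes transmit, those of class $m$ along $\mathbf v^m$;*
- *no power exceeds $P^{\rm tot}$; and*
- *each class uses total power at most $(1-\eta)X/M$.*

*Proof:* Approximate the convex combination in Definition 1 by an equally weighted one, allowing repetitions. By continuity, there are open sets $\mathcal B^m$ meeting $\mathcal B$ such that

$$\frac{(1-\eta)X}{M}\sum_{m=1}^M\ \sup_{\widehat{\mathbf B}\in\mathcal B^m}\phi_p(\mathbf v^m\mathbf v^{mH};\widehat{\mathbf B})\le I_p^{\max},\qquad\forall p.$$

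Put SU $i$ in class $m$ if $i\equiv m \pmod M$ and $\widehat{\mathbf B}_i\in\mathcal B^m$. Each $\mathcal B^m$ has positive probability, so the law of large numbers gives the class sizes. ∎

For $j$ in class $m$, put $h_{ij}\triangleq|\mathbf e^H\mathbf G_{ij}\mathbf v^m|^2$. Given the estimates, the $h_{ij}$ are independent exponential variables of mean one.

### B. Sum-rate at the equilibria

**Theorem 4.** *Whp the following hold simultaneously for all NE.*

**(a):** $U(\mathbf Q)\ge\big(\frac{aX}{1+b\bar X}-o(1)\big)L$.

**(b):** *If the constraints are regular and $s\ge t^2$, then $U(\mathbf Q)=(s+o(1))L$. The condition $s\ge t^2$ holds whenever $a\ge b$.*

*Proof:* Let $\zeta_{ik}$ be the eigenvalues of $\mathbf R_i^{-1}\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H$. Then

$$U(\mathbf Q)=\sum_{i,k}\log(1+\zeta_{ik})\ \ge\ \sum_{i,k}\frac{\zeta_{ik}}{1+\zeta_{ik}}=\sum_i\operatorname{tr}(\mathbf D_i\mathbf Q_i).$$

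(a): Fix $\eta\in(0,1)$. Whp each class of Lemma 3 contains $\lfloor I^{\eta/2}\rfloor$ SUs with $h_{ii}\ge(1-\eta)L$. Choose that many from each class and call their union $\mathcal A$. This set is independent of the cross channels, and $|\mathcal A|/L\to\infty$. Bernstein's inequality and a union bound therefore give, whp,

$$\frac1{|\mathcal A|}\sum_{i\in\mathcal A\setminus\{j\}}\mathbf G_{ij}^H\mathbf e\mathbf e^H\mathbf G_{ij}\preceq(1+\eta)\mathbf I,\qquad\forall j.$$

By this bound, (2), and (3), the average of $\mathbf e^H\mathbf C_i\mathbf e$ over $i\in\mathcal A$ is at most $1+(1+\eta)b\bar X+o(1)$, for every $\mathbf Q\in\mathcal Q$.

Let $\mathbf Q'$ give power $(1-\eta)X/|\mathcal A|$ to each SU in $\mathcal A$, along the vector $\mathbf v$ of its class. It is feasible for large $I$ by Lemma 3. The Cauchy–Schwarz inequality gives $\mathbf v^H\mathbf D_i\mathbf v\ge ah_{ii}/(\mathbf e^H\mathbf C_i\mathbf e)$. Hence (5) and Jensen's inequality yield

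$$\sum_{i,k}\frac{\zeta_{ik}}{1+\zeta_{ik}}\ge\frac{(1-\eta)^2aXL}{1+(1+\eta)b\bar X+o(1)}.\tag{7}$$

Since $\eta$ is arbitrary, (a) follows.

(b): We use Theorem 6 and Proposition 8(a), whose proofs do not depend on this theorem. The quantity $\sum\log(1+2\zeta_{ik})$ is the sum-rate of $\mathbf Q$ when $a$ is replaced by $2a$, which replaces $s$ by $2s$. Since $2s\ge2t^2$, those results give

$$\tfrac12\sum\nolimits_{i,k}\log(1+2\zeta_{ik})\le sL+O(\log L).\tag{8}$$

Let $\delta(\zeta)=\frac12\log(1+2\zeta)-\frac{\zeta}{1+\zeta}$. Its derivative is $\zeta^2/[(1+2\zeta)(1+\zeta)^2]$, so $\delta>0$ on $(0,\infty)$. By (8) and by (7) with $\bar X=X$,

$$\sum\delta(\zeta_{ik})=o(L),\qquad \sum\frac{\zeta_{ik}}{1+\zeta_{ik}}=(s+o(1))L.$$

For $\zeta\le\eta$ we have $\log(1+\zeta)\le(1+\eta)\zeta/(1+\zeta)$. For $\zeta\ge\eta$ the ratio $\log(1+\zeta)/\delta(\zeta)$ is bounded, since it is continuous and tends to 2. Thus $U(\mathbf Q)\le(1+\eta)sL+o(L)$ for every $\eta$. Finally, $a\ge b$ implies $s=ta/b\ge t^2$. ∎

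## IV. Social-oriented Sum-Rate Maximization

A planner can select SUs both for strong direct channels and for weak mutual interference, and can give them unequal powers. We now compute the exact value of this freedom.

### A. The limit of the optimal sum-rate

For $c,m\ge0$ let $\ell(c,m)\triangleq m\log(1+c/m)$, with $\ell(c,0)=0$. This function is continuous, positively homogeneous, nondecreasing in both arguments, concave in $c$, and at most $c$.

**Definition 5 (Admissible profile).** A *profile* is a finite list of positive pairs $(\nu_\alpha,\gamma_\alpha)$. For weights $\lambda_\alpha\ge0$, put $g_\alpha=\sqrt{\lambda_\alpha\gamma_\alpha}$ and

$$\Phi_{\alpha\beta}\triangleq\frac{g_\alpha g_\beta}{aX}+\ell\Big(\frac ba\,g_\alpha g_\beta,\ \lambda_\alpha\wedge\lambda_\beta\Big).$$

The profile is *admissible* if

$$\sum\nolimits_{\alpha,\beta}\nu_\alpha\nu_\beta\Phi_{\alpha\beta}\le\sum\nolimits_\alpha\nu_\alpha\lambda_\alpha,\qquad\forall\,\boldsymbol\lambda\ge\mathbf 0.\tag{9}$$

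Let $\Gamma=\Gamma(a,b,X)$ be the supremum of $\sum_\alpha\nu_\alpha\log(1+\gamma_\alpha)$ over admissible profiles.

**Theorem 6.** *For all $a,b>0$ and all fixed $n_T,n_R,P$, the ratio $U^\star/L$ converges to $\Gamma$ in probability. Moreover, whp $U^\star\le\Gamma L+O(\log L)$.*

*Proof:* See Appendix A for the upper bound and Appendix B for the lower bound. ∎

**Remark 7 (On the meaning of (9)).** A profile describes about $\nu_\alpha L$ streams operating at signal-to-interference-plus-noise ratio (SINR) $\gamma_\alpha$. Choosing one SU out of $I$ can pay for a channel event of probability $e^{-L}$. Every subset of the chosen SUs must pay for its own unusual channels. Condition (9) adds these requirements over the level sets of $\boldsymbol\lambda$, and the minimum appears because a cross channel is charged only when both of its ends are in the subset. The need to test every subset is familiar from subgraph thresholds in random graphs [10].

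### B. Analysis of the limit

**Proposition 8.** *The constant $\Gamma$ has the following properties.*

**(a):** $s\le\Gamma\le\max\{s,2t^2\}$.

**(b):** *If $s<2t^2$, then $\Gamma>s$.*

**(c):** *If $a\ge b$, then $\Gamma\le 5s/4$.*

*Proof:* By (1), $1/(aX)=(1-t)/s$ and $b/a=t/s$. In particular,

$$\Phi_{\alpha\beta}\le g_\alpha g_\beta/s.\tag{10}$$

Write $f_\alpha=\log(1+\gamma_\alpha)$, $F=\sum_\alpha\nu_\alpha f_\alpha$, and $\psi(z)=(1-t)z+\log(1+tz)$.

*Upper bound in (a).* Put $\bar s=\max\{s,2t^2\}$ and take $\lambda_\alpha=f_\alpha$. If $f_\beta\le f_\alpha$, then $g_\beta\ge f_\beta$ gives

$$\Phi_{\alpha\beta}\ge f_\beta\,\psi(g_\alpha/s)\ge f_\beta\,\psi(g_\alpha/\bar s).$$

By convexity of $1/(1+x)$,

$$\psi'(z)=1-t+\frac{t}{1+tz}\ge\frac1{1+t^2z},$$

so $\psi(z)\ge t^{-2}\log(1+t^2z)$. Also $\sqrt{f(e^f-1)}\ge2(e^{f/2}-1)$, which is equivalent to $f/4\ge\tanh(f/4)$. Since $2t^2/\bar s\le1$, concavity of the logarithm gives

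$$\psi(g_\alpha/\bar s)\ge\frac1{t^2}\log\Big(1+\frac{2t^2}{\bar s}\big(e^{f_\alpha/2}-1\big)\Big)\ge\frac{f_\alpha}{\bar s}.$$

Thus $\Phi_{\alpha\beta}\ge f_\alpha f_\beta/\bar s$ for all pairs. Now (9) gives $F^2/\bar s\le F$.

*Lower bound in (a), and (b).* For small $y>0$ let

$$r=1-\sup_{z\ge0}\big[2y\psi(z)-(1-y^2)z^2\big]\le 1.$$

Since $\psi(z)\le z$, only $z\le3y$ matters when $y\le1/2$. In that range the bracket is at most $2yz-(1+t^2y)z^2+O(y^4)$. Hence

$$r\ge1-y^2+t^2y^3-O(y^4)>0.$$

Consider the profile with the two pairs $(\nu_0,\gamma_0)=(sr/\gamma_0,\gamma_0)$ and $(\nu_1,\gamma_1)=(y,sy)$. By homogeneity and continuity, it suffices to check (9) for $\lambda_0=\gamma_0$ and $\lambda_1=sz^2/y$, with $z\ge0$. Then $g_0=\gamma_0$ and $g_1=sz$. Use (10) for the two diagonal terms and $\Phi_{01}\le\gamma_0\psi(z)$ for the others. The left side of (9) is at most

$$s\big[r^2+2ry\psi(z)+y^2z^2\big]\le s\big[r+r(1-y^2)z^2+y^2z^2\big]\le s(r+z^2),$$

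and $s(r+z^2)$ is the right side. So the profile is admissible. Letting $\gamma_0\to0$ gives

$$\Gamma\ge sr+y\log(1+sy)\ge s\big[1+(t^2-s/2)y^3-Cy^4\big]\tag{11}$$

with an absolute constant $C$. Letting $y\to0$ proves $\Gamma\ge s$, and a small positive $y$ proves (b).

*(c):* Since $t/s\le1$, concavity of $\ell$ and $\ell(c,m)\le c$ give

$$s\Phi_{\alpha\beta}\ge\ell(g_\alpha g_\beta,\lambda_\alpha\wedge\lambda_\beta).$$

Take $\lambda_\alpha=1-e^{-f_\alpha}$, so that $g_\alpha=\lambda_\alpha e^{f_\alpha/2}$. Let $f_\beta\le f_\alpha$. The function $x\mapsto\log(1+g_\alpha e^{x/2})$ lies above its tangent at zero, so

$$s\Phi_{\alpha\beta}\ge\lambda_\beta\log\big(1+g_\alpha e^{f_\beta/2}\big)\ge\lambda_\beta\Big[\log(1+g_\alpha)+\frac{g_\alpha}{1+g_\alpha}\,\frac{f_\beta}2\Big].$$

Put $u=e^{-f_\alpha/2}$ and $w=u(1-u)\le1/4$. Then $\lambda_\alpha=1-u^2$ and $1+g_\alpha=(1+w)/u$, so

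$$\frac{g_\alpha}{1+g_\alpha}=\frac{\lambda_\alpha}{1+w}\ge\frac45\lambda_\alpha.$$

Also $\log(1+w)\ge4w/5$ and $f_\alpha=-2\log u\ge4(1-u)/(1+u)\ge4(1-u)^2$. Therefore

$$\log(1+g_\alpha)=\frac{f_\alpha}2+\log(1+w)\ge\frac25f_\alpha+\frac25(1-u)^2+\frac45u(1-u)=\frac25(f_\alpha+\lambda_\alpha).$$

Finally, $\lambda_\beta(1+f_\beta)\ge f_\beta$. Together these bounds give

$$s\Phi_{\alpha\beta}\ge\tfrac25(\lambda_\beta f_\alpha+\lambda_\alpha f_\beta).$$

Inserting this into (9) yields $\frac45F\le s$. ∎

**Remark 9 (On binary power control).** For $a=b$ we have $s=t\to1$ as $X\to\infty$, so (11) gives $\Gamma>1$ for large $X$. Thus, in the network of [7], power control beats the best on-off allocation by a constant factor. The construction in Appendix B needs only two nonzero power levels for this. Gains over binary control were known for specially designed networks [11]; here they occur whp for i.i.d. gains.

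## V. Game-Theoretical Versus Social-oriented Designs

### A. Efficiency of the equilibria

We can now state the main result.

**Theorem 10.** *Suppose that $a\ge b$ and that the constraints are regular. Then*

$$\sup_{\text{NE }\mathbf Q}\ \Big|\frac{U(\mathbf Q)}{U^\star}-\frac s\Gamma\Big|\longrightarrow0\quad\text{in probability}.$$

*The limit $s/\Gamma$ lies in $[4/5,1]$. It equals one if and only if*

$$\frac ab\ \ge\ \frac{2bX}{1+bX}.\tag{12}$$

*Proof:* Combine Theorem 4(b), Theorem 6, and Proposition 8. Since $s=ta/b$, condition (12) is the inequality $s\ge2t^2$. ∎

The product $bX$ is the mean interference-to-noise ratio at a secondary receive antenna when the whole budget is used. If $a\ge2b$, the equilibria are asymptotically optimal however large this ratio is. If $a=b$, they are asymptotically optimal exactly when $bX\le1$.

The extra constraint of Remark 2(iii) leaves $X$, and hence $\Gamma$, unchanged. With that one extra price, Theorem 10 therefore holds for every antenna configuration and every law of the estimates, with $U^\star$ still the optimum of the original problem.

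### B. The role of global and robust constraints

**Theorem 11.** *The following hold whp, for any $a,b>0$.*

**(a):** *Under the local constraints $\phi_p(\mathbf Q_i;\widehat{\mathbf B}_i)\le I_p^{\max}/I$, every feasible allocation has sum-rate $O(1)$.*

**(b):** *Suppose that all nodes have one antenna, $P=1$, the estimates are $\mathcal{CN}(0,1)$, and $\varepsilon_1=0$. Then every NE has sum-rate $O(1)$, whereas $U^\star\ge\kappa L$ for a constant $\kappa>0$.*

*Proof:* In (a), Definition 1 gives $\lambda_{\max}(\mathbf Q_i)\le X/I$. Hence $U(\mathbf Q)\le(aX/I)\sum_i\|\mathbf G_{ii}\|^2$, which tends to $aXn_Tn_R$. For (b), see Appendix C. ∎

**Remark 12 (On the benefit of uncertainty).** With the same estimates as in (b) and any fixed $\varepsilon_1>0$, the feasible set shrinks, yet Theorem 4(a) gives every NE a sum-rate of order $\log I$. When the radius is zero, many SUs with faded PU channels transmit almost for free and jam the others. A positive radius puts a floor under the price of power. In this scalar setting, a radius proportional to the estimate only rescales $I_1^{\max}$, so it does not help.

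## VI. Conclusions

We have determined the first-order optimal sum-rate of large Rayleigh MIMO CR networks under robust global interference constraints. For regular constraints and $a\ge b$, every equilibrium of the pricing game asymptotically attains at least four fifths of it, and attains all of it exactly under (12). In that range, no amount of signaling to coordinate the covariance matrices can improve the leading term. Open problems include unequal path losses, the exact equilibrium sum-rate without regularity or when $s<t^2$, and the convergence of distributed price updates in these strongly coupled networks.

## Appendix A: The Upper Bound in Theorem 6

A *configuration* consists of a set of SUs and, for each SU $i$ in it:

- a weight $\Lambda_i>0$;
- numbers $w_{ik},q_{ik}\ge0$, for $k=1,\dots,n$;
- orthonormal vectors $\mathbf u_{i1},\dots,\mathbf u_{in}\in\mathbb C^{n_R}$ and orthonormal vectors $\mathbf v_{i1},\dots,\mathbf v_{in}\in\mathbb C^{n_T}$.

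We require that all nonzero scalars lie in $[I^{-6},I]$, that $\sum_kw_{ik}\le3L$ for each $i$, and that $\sum_{i,k}q_{ik}\le nX$. For $\alpha=(i,k)$ and $\beta=(j,l)$ with $i\ne j$, put

$$c_{\alpha\beta}=b\Lambda_iw_\alpha q_\beta,\qquad\xi_{\alpha\beta}=|\mathbf u_\alpha^H\mathbf G_{ij}\mathbf v_\beta|^2.$$

We write $\sum'$ for a sum over such ordered pairs.

**Lemma 13.** *Whp every configuration satisfies*

$$\sum_i\Lambda_i\|\mathbf G_{ii}\|^2+{\sum}'\big[\ell(c_{\alpha\beta},\Lambda_i\wedge\Lambda_j)-c_{\alpha\beta}\xi_{\alpha\beta}\big]\le\big(L+O(\log L)\big)\sum_i\Lambda_i.\tag{13}$$

*Proof:* First restrict the nonzero scalars to the powers of $1+L^{-2}$ in $[I^{-6}/2,I]$, and the orthonormal frames to $L^{-2}$-nets of such frames. Each SU then has at most $L^{C_1}$ possible labels, for a constant $C_1$.

For a fixed labeled set $S$ of SUs, put $\tau_{\alpha\beta}=c_{\alpha\beta}/(\Lambda_i\wedge\Lambda_j)$ and

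$$Z_S=(1-L^{-1})\sum_{i\in S}\|\mathbf G_{ii}\|^2+{\sum_{i,j\in S}}'\big[\log(1+\tau_{\alpha\beta})-\tau_{\alpha\beta}\xi_{\alpha\beta}\big].$$

The $\xi_{\alpha\beta}$ are independent unit exponentials, independent of the direct channels. Hence $\mathbb E\,e^{Z_S}=L^{n_Tn_R|S|}$.

There are at most $(IL^{C_1})^k$ labeled sets of size $k$. Put $C_2=C_1+n_Tn_R+1$. By Markov's inequality, with probability at least $1-\sum_{k\ge1}L^{-k}$,

$$Z_S\le(L+C_2\log L)|S|\quad\text{for all labeled sets }S.$$

Apply this to $S=\{i:\Lambda_i>u\}$ and integrate over $u>0$. SU $i$ receives weight $\Lambda_i$, and the pair $(i,j)$ receives weight $\Lambda_i\wedge\Lambda_j$. By (2), the factor $1-L^{-1}$ costs at most $3\sum_i\Lambda_i$. This proves (13) on the grid.

For a general configuration, round the scalars down and move the frames to the nets. Each $\Lambda_i$, each $c_{\alpha\beta}$, and each value of $\ell$ changes by a factor $1-O(L^{-2})$. By (2), each $\xi_{\alpha\beta}$ is at most $3L$ and changes by $O(1/L)$. So each bracket in (13) changes by $O(c_{\alpha\beta}/L)$. Since $\sum'c_{\alpha\beta}\le3bnXL\sum_i\Lambda_i$, the total change is $O(\sum_i\Lambda_i)$. ∎

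*Proof of the upper bound:* Assume (2) and (13), and fix any $\mathbf Q\in\mathcal Q$.

*Step 1: Streams.* For each $i$ and $k\le n$, let:

- $q_{ik}$ be the $k$-th largest eigenvalue of $\mathbf Q_i$, with eigenvector $\mathbf v_{ik}$;
- $\rho_{ik}\ge1$ be the $k$-th smallest eigenvalue of $\mathbf R_i$, with eigenvector $\mathbf u_{ik}$;
- $\sigma_{ik}$ be the $k$-th largest singular value of $\mathbf G_{ii}$.

Put $w_\alpha=\sigma_\alpha^2/\rho_\alpha$ and $\gamma_\alpha=aw_\alpha q_\alpha\le3aXL$.

Horn's inequality [12, Sec. 3.3] states that the singular values of a matrix product are weakly log-majorized by the products of the ordered singular values of the factors. Apply it to $\mathbf R_i^{-1/2}\mathbf G_{ii}\mathbf Q_i^{1/2}$. Since $x\mapsto\log(1+ae^{2x})$ is convex and increasing,

$$r_i(\mathbf Q)\le\sum\nolimits_k\log(1+\gamma_{ik}).$$

Discard the streams with $\gamma_\alpha<1/I$, resetting their $w_\alpha$ and $q_\alpha$ to zero. They contribute at most $n$ in total. Below, $\alpha$ and $\beta$ range over the remaining streams.

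*Step 2: Removing the channels.* Take weights $\lambda_\alpha\ge0$ with maximum one, and suppose first that each is zero or at least $I^{-6}$. Put $\Lambda_i=\sum_k\lambda_{ik}$ and $p_\alpha=\Lambda_iw_\alpha$. For large $I$, the SUs with $\Lambda_i>0$ form a configuration. By the definition of $\mathbf R_i$,

$$\sum\nolimits_{\beta:\,j\ne i}c_{\alpha\beta}\xi_{\alpha\beta}\le p_\alpha(\rho_\alpha-1)=\Lambda_i\sigma_\alpha^2-p_\alpha.$$

Hence (13) gives

$$\sum_\alpha p_\alpha+{\sum}'\ell(bp_\alpha q_\beta,\Lambda_i\wedge\Lambda_j)\le\big(L+O(\log L)\big)\sum_\alpha\lambda_\alpha.\tag{14}$$

*Step 3: Removing the powers.* We have $p_\alpha q_\alpha=\Lambda_i\gamma_\alpha/a\ge g_\alpha^2/a$. By (3) and two applications of Cauchy–Schwarz,

$$X\sum_\alpha p_\alpha\ge\Big(\sum_i\sqrt{\lambda_{\max}(\mathbf Q_i)\textstyle\sum_kp_{ik}}\Big)^2\ge\frac1a\Big(\sum_i\sqrt{\Lambda_i\textstyle\sum_k\gamma_{ik}}\Big)^2\ge\frac1a\Big(\sum_\alpha g_\alpha\Big)^2.$$

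Next, the inequality $(1+x)(1+x')\ge(1+\sqrt{xx'})^2$ and monotonicity of $\ell$ give

$$\ell(bp_\alpha q_\beta,\Lambda_i\wedge\Lambda_j)+\ell(bp_\beta q_\alpha,\Lambda_i\wedge\Lambda_j)\ge2\,\ell\Big(\frac ba\,g_\alpha g_\beta,\lambda_\alpha\wedge\lambda_\beta\Big).$$

So the left side of (14) dominates $\sum_{\alpha,\beta}\Phi_{\alpha\beta}$, apart from the $\ell$-terms in which both streams belong to the same SU $i$. There are at most $n^2$ such terms for each $i$, and each is at most $\Lambda_i\log(1+3bXL)$. Therefore

$$\sum\nolimits_{\alpha,\beta}\Phi_{\alpha\beta}\le L'\sum\nolimits_\alpha\lambda_\alpha,\qquad L'=L+O(\log L).\tag{15}$$

For general weights with maximum one, set those below $I^{-6}$ to zero. By (10), this lowers the left side of (15) by at most $(nI)^2\cdot3aXLI^{-3}/s=o(1)$. After increasing $L'$ by one, (15) holds for these weights, and by homogeneity for all $\boldsymbol\lambda\ge\mathbf 0$.

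Thus the profile $(1/L',\gamma_\alpha)_\alpha$ is admissible, and $U(\mathbf Q)\le\Gamma L'+n$. The constant $\Gamma$ is finite by Proposition 8(a). ∎

## Appendix B: The Lower Bound in Theorem 6

Fix an admissible profile and $\eta\in(0,1/4)$.

*Step 1: Target powers and gains.* For $x_\alpha>0$ and $y_{\alpha\beta}>0$, define

$$d_\alpha=\frac{\gamma_\alpha}{ax_\alpha}\sum_\beta\nu_\beta x_\beta\Big(\frac1X+by_{\alpha\beta}\Big),$$

$$\Psi(\boldsymbol\lambda)=\sum_\alpha\nu_\alpha\lambda_\alpha d_\alpha+\sum_{\alpha,\beta}\nu_\alpha\nu_\beta(\lambda_\alpha\wedge\lambda_\beta)J(y_{\alpha\beta}),$$

where $J(y)=y-1-\log y\ge0$. The function $\Psi$ is concave and nondecreasing in $\boldsymbol\lambda$. As in geometric programming [13], it is convex in the logarithms of the $x_\alpha$ and $y_{\alpha\beta}$.

For $\boldsymbol\lambda>\mathbf 0$, the choice

$$x_\alpha=g_\alpha,\qquad y_{\alpha\beta}=\Big(1+\frac{b\,g_\alpha g_\beta}{a(\lambda_\alpha\wedge\lambda_\beta)}\Big)^{-1}$$

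gives $\Psi=\sum\nu_\alpha\nu_\beta\Phi_{\alpha\beta}$. So $\inf_{x,y}\Psi\le\sum\nu_\alpha\lambda_\alpha$ by (9). Monotonicity extends this to all $\boldsymbol\lambda\ge\mathbf 0$.

For a continuous concave–convex function, a maximum over a compact convex set commutes with an infimum over a convex set [14]. Apply this on the simplex $\sum\nu_\alpha\lambda_\alpha=1$. We obtain a single pair $(x,y)$ such that

$$\Psi(\boldsymbol\lambda)\le(1+\eta)\sum\nolimits_\alpha\nu_\alpha\lambda_\alpha,\qquad\forall\,\boldsymbol\lambda\ge\mathbf 0.\tag{16}$$

Rescaling $x$ does not change $d_\alpha$, so we may assume $\sum_\alpha\nu_\alpha x_\alpha=X$.

*Step 2: A planted law.* Condition on the estimates and take the classes of Lemma 3. Put $L_1=(1-3\eta)L$. Create $K_\alpha=M\lfloor\nu_\alpha L_1/M\rfloor$ positions of type $\alpha$, divided equally among the classes, and let $K=\sum K_\alpha=O(L)$. For positions $k,l$, write $x_k,d_k,y_{kl}$ for the values of their types.

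Give each position its own pool of $N=\lfloor\kappa I/K\rfloor$ SUs from its class, with all pools disjoint. Selecting one SU per pool gives a $K\times K$ array $(h_{kl})$ of independent unit exponentials.

Let $\mathbb P^*$ be the law under which the entries are independent, $h_{kk}-d_kL_1$ is a unit exponential, and $h_{kl}$ is exponential with mean $y_{kl}$ for $k\ne l$. For a set $S$ of positions, let $W_S$ be the likelihood ratio of $\mathbb P^*$ to the true law on the entries in $S\times S$. On the support of $\mathbb P^*$,

$$\log W_S=L_1\sum_{k\in S}d_k+\sum_{k\ne l\in S}\big[(1-y_{kl}^{-1})h_{kl}-\log y_{kl}\big].$$

Each bracket has $\mathbb P^*$-mean $J(y_{kl})$. Suppose that $S$ has $z_\alpha\nu_\alpha L_1$ positions of type $\alpha$. Then $z_\alpha\le1$, so $z_\alpha z_\beta\le z_\alpha\wedge z_\beta$. By (16),

$$\mathbb E^*\log W_S\le L_1^2\,\Psi(\mathbf z)\le(1+\eta)L_1|S|\le(1-2\eta)L|S|.$$

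Let $\mathcal E$ be the event that, for all $S$ and $k$,

$$W_S\le I^{(1-\eta)|S|},\qquad h_{kk}\ge d_kL_1,\qquad\frac1{L_1}\sum_{l\ne k}h_{kl}x_l\le(1+\eta)\sum_\beta\nu_\beta y_{k\beta}x_\beta.$$

Under $\mathbb P^*$, the random part of $\log W_S$ is a sum of $O(L|S|)$ independent subexponential terms. By Bernstein's inequality, the first condition fails for a given $S$ with probability at most $e^{-\kappa'L|S|}$, for some $\kappa'>0$. There are at most $K^m$ sets of size $m$. The second condition always holds, and the third fails for a given $k$ with probability at most $e^{-\kappa'L}$. Hence $\mathbb P^*(\mathcal E)\to1$.

*Step 3: Truncated second moment.* Let $Y$ be the average of $W_{\{1,\dots,K\}}1_{\mathcal E}$ over the $N^K$ selections. Then $\mathbb EY=\mathbb P^*(\mathcal E)\to1$.

Two selections that agree exactly on the positions in $S$ share only the entries in $S\times S$. The other factors of their likelihood ratios are independent and have mean one. So the expected product of their two terms is at most

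$$\mathbb E\big[W_S^2\,1\{W_S\le I^{(1-\eta)|S|}\}\big]\le I^{(1-\eta)|S|}.$$

At most a fraction $N^{-|S|}$ of all pairs agree exactly on $S$. Therefore

$$\mathbb EY^2\le\big(1+I^{1-\eta}/N\big)^K\to1.$$

It follows that $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$. Thus whp some selection satisfies $\mathcal E$.

Give its SUs the powers $(1-\eta)x_k/L_1$. This is feasible for large $I$ by Lemma 3. Using only the first receive antenna, a selected SU of type $\alpha$ has SINR at least

$$\frac{(1-\eta)\,a\,d_\alpha x_\alpha}{1+b\sum_\beta\nu_\beta y_{\alpha\beta}x_\beta}=(1-\eta)\gamma_\alpha.$$

Hence $U^\star\ge\sum_\alpha K_\alpha\log(1+(1-\eta)\gamma_\alpha)$. Let $\eta\to0$ and take the supremum over admissible profiles. ∎

## Appendix C: Proof of Theorem 11(b)

The feasible set contains the one for $\varepsilon_1=1$, so the bound on $U^\star$ follows from Theorem 6 and Proposition 8(a).

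For the equilibria, write $h_{ij}=|G_{ij}|^2$, $z_i=|\widehat B_i|^2$, and $\bar P=P^{\rm tot}$. Put

$$c_0=\frac{a}{2(1+4b+a\bar P)},\qquad c_1=\frac{2a}{1\wedge(b/4)},$$

$$\mathcal A_\tau=\{i:z_i\le c_0\tau,\ h_{ii}\ge1\},\qquad\mathcal N_\tau=\{i:z_i\le c_1\tau h_{ii}\}.$$

Let $\tau_0$ be the power of $1/2$ in $(L^3/(2I),L^3/I]$, and let $k=\lceil20L\rceil$. Whp, (2) holds, $\sum_ih_{ii}\le2I$, and the following hold for every power $\tau$ of $1/2$ in $[\tau_0,1]$.

- (E1) $\sum_{i\in E,j\in F}h_{ij}\ge k^2/2$ for all disjoint sets $E,F$ of size $k$.
- (E2) $|\mathcal A_\tau|\ge\kappa\tau I$ for a constant $\kappa>0$, and $\sum_{i\in\mathcal N_\tau}(1+h_{ii})=O(\tau I)$.
- (E3) For every $j$, $\sum_{i\in\mathcal A_\tau\setminus\{j\}}h_{ij}\le2|\mathcal A_\tau|$, and at most $|\mathcal A_\tau|/4$ indices $i\in\mathcal A_\tau\setminus\{j\}$ have $h_{ji}<1/5$.

Indeed, (E1) fails with probability at most $I^{2k}e^{-k^2J(1/2)}\to0$. The two sums in (E2) have mean of order $\tau I$ and variance $O(\tau I)$, so Chebyshev's inequality applies. Property (E3) follows from Chernoff bounds, since $|\mathcal A_\tau|\ge\kappa L^3/2$ and $1-e^{-1/5}<1/4$.

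Fix a NE with powers $x_i$, price $\mu$, total power $S=\sum_ix_i$, and interference-plus-noise levels $R_i$. The optimality conditions imply

$$x_i>0\ \Rightarrow\ \mu z_i\le\frac{ah_{ii}}{R_i},\qquad\quad\mu z_i<\frac{ah_{ii}}{R_i+ah_{ii}\bar P}\ \Rightarrow\ x_i=\bar P.\tag{17}$$

Let $\tau\le1$ be the largest power of $1/2$ with $\tau\mu(1+S)\le1$, and let $\tau'=\max\{\tau,\tau_0\}$.

*Step 1: $S=O(\tau'I)$.* This is clear if $\tau=1$ or $S\le4k\bar P$, so assume neither. Let $E$ be any set of $k$ receivers. By (E1), fewer than $k$ indices $j\notin E$ have $\sum_{i\in E}h_{ij}<k/2$. So the average of $R_i-1$ over $E$ is at least $b(S-2k\bar P)/2\ge bS/4$. Hence fewer than $k$ receivers have $R_i<1+bS/4$.

Since $\mu(1+S)>1/(2\tau)$, (17) shows that all but $k$ of the active SUs belong to $\mathcal N_{\tau'}$. Now (E2) gives the claim.

*Step 2: $\tau\ge\tau_0$.* Otherwise $S=O(L^3)$ by Step 1. By (4), (17), and (2),

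$$\mu I_1^{\max}=\sum\nolimits_i\mu z_ix_i\le3aLS.$$

Then $\mu(1+S)=O(L^7)$, which contradicts $\tau<\tau_0$ for large $I$.

*Step 3: Every receiver sees strong interference.* By (E3), at least half of the SUs in $\mathcal A_\tau$ have $R_i\le1+4bS$. For these SUs,

$$\frac{ah_{ii}}{R_i+ah_{ii}\bar P}\ge\frac{2c_0}{1+S}>\mu z_i,$$

so they transmit at full power by (17). In particular $S>4k\bar P$. By (E2) and the second part of (E3), every receiver $j$ then has $R_j\ge\kappa'\tau I$, for a constant $\kappa'>0$.

*Step 4: The sum-rate.* If $\tau<1$, then Step 1, (E2), and (2) give

$$\sum\nolimits_{i:\,x_i>0}h_{ii}\le O(\tau I)+3kL=O(\tau I).$$

If $\tau=1$, the same bound follows from $\sum_ih_{ii}\le2I$. In both cases,

$$U\le\sum_i\frac{ah_{ii}x_i}{R_i}\le\frac{a\bar P}{\kappa'\tau I}\sum_{i:\,x_i>0}h_{ii}=O(1).\qquad∎$$
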